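\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\I}{\Rightarrow}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\SD}{\mathrm{S}}
\newcommand{\Mod}{\mathrm{Mod}}

\begin{document}

\title{\Large A one-cut proof of completeness for parameterized fuzzy attribute
implications with finitely many degrees and attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of Vychodil's completeness theorem for fuzzy attribute
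implications parameterized by systems of isotone Galois connections. As in the
original theorem, the sets of degrees and attributes are finite and the
parameterization is arbitrary. The countermodel is a maximal antecedent from
which the given consequent cannot be proved. The argument invokes the axiom
scheme and each of the two inference rules once, and it needs neither derived
rules nor closures. We also give self-contained proofs of soundness, of the
description of entailment degrees by least models, and, in the same finite
setting, of graded completeness.
\end{abstract}

\section{Introduction}

A fuzzy attribute implication $A \I B$ states that an object which has the
attributes in a fuzzy set $A$ also has those in a fuzzy set $B$.
Vychodil~\cite{Vy14} lets the precise meaning of such a rule depend on a monoid
of isotone Galois connections. This covers the earlier semantics based on
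linguistic hedges~\cite{BV} as well as, for instance, invariance under
permutations of attributes. His main theorem \cite[Theorems 17 and 18]{Vy14} says
that, for finitely many degrees and attributes, semantic entailment coincides
with provability in an Armstrong-style~\cite{Arm} system with one axiom scheme
and two rules.

The proof in~\cite{Vy14} follows the usual pattern for functional dependencies.
It fixes the antecedent $A$ and forms the union $A^+$ of all consequents provable
from $A$. To show that $A^+$ is a countermodel, it imports from~\cite{BV} the
derived rules of additivity and projectivity, which merge and shrink
consequents. Syntactic closures are also used in the completeness proof for
temporal implications~\cite{TV} and are studied on algebraic lattices
in~\cite{Vy17}. A different calculus for parameterized implications, which we do
not consider here, is developed in~\cite{CEMV}.

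In this paper, we fix the \emph{consequent} and enlarge the \emph{antecedent} for
as long as the implication stays unprovable. The cut rule, exactly as it is
stated, then says that the result is a model. Consequents never have to be merged
or shrunk, so the closure and both derived rules disappear from the proof.

The underlying ideas are classical. Passing to a maximal set which does not prove
a given formula is Lindenbaum's method, and its combination with cut is familiar
from Scott's entailment relations~\cite{Sco}. The closest ancestor for ordinary
if-then rules is Gentzen's completeness theorem for Hertz's systems~\cite{Gen},
whose normal proofs also keep the consequent fixed; see~\cite{SH} for their
relation to SLD-resolution. Our contribution is the observation that the
maximality argument, applied to antecedents in the lattice of fuzzy sets, proves
the parameterized theorem with no preparation. We are not aware of an earlier
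proof of this kind for fuzzy attribute implications, and we claim no novelty for
ordinary Horn clauses.

Besides the theorem itself, the argument gives proofs in a normal form with a
length bound in the finite case. It also works whenever the lattice of fuzzy sets
has no infinite strictly ascending chain, and we show that this is exactly when
the system is complete for all parameterizations.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:compl} proves
soundness and completeness and compares the argument with the original one.
Section~\ref{sec:grad} treats degrees of entailment, and Section~\ref{sec:ex}
contains examples. None of our proofs relies on a cited result.

\section{Preliminaries}\label{sec:prel}

\subsection{Truth Degrees and Galois Connections}

Throughout, $\bL = \langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a
complete residuated lattice: $L$ is a complete lattice with bounds $0$ and $1$,
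$\langle L,\otimes,1\rangle$ is a commutative monoid, and $a \otimes b \leq c$
iff $a \leq b \rightarrow c$. Let $Y$ be a non-empty set of attributes. The maps
$Y \to L$, called \emph{$\bL$-sets}, form a complete lattice $L^Y$ under the
pointwise order $\subseteq$, with joins $\cup$ and meets $\cap$. We write
$\subset$ for strict inclusion. Put $(c \otimes B)(y) = c \otimes B(y)$ and
$\SD(B,N) = \bigwedge_{y \in Y}(B(y) \rightarrow N(y))$. Adjointness, applied at
each $y$, gives
\begin{equation}
  c \otimes B \subseteq N \quad\text{iff}\quad c \leq \SD(B,N). \label{eq:sd}
\end{equation}

An \emph{isotone Galois connection} is a pair $\langle \f,\g\rangle$ of maps
$L^Y \to L^Y$ such that, for all $A,M \in L^Y$,
\begin{equation}
  \f(A) \subseteq M \quad\text{iff}\quad A \subseteq \g(M). \label{eq:gal}
\end{equation}
A \emph{parameterization} $\bS$ is given by a set $S$ of such pairs which
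contains the identity pair $\langle\one,\one\rangle$ and is closed under the
composition $\langle \f_1,\g_1\rangle \circ \langle \f_2,\g_2\rangle =
\langle \f_1\f_2,\g_2\g_1\rangle$. We fix an arbitrary $\bS$ and omit it from the
notation.

\subsection{Fuzzy Attribute Implications}

A \emph{fuzzy attribute implication} (FAI) is a formula $A \I B$ with
$A,B \in L^Y$. The letter $\Sigma$ always denotes a set of FAIs. The next two
definitions are those of~\cite{Vy14}.

\begin{definition}
  For $M \in L^Y$, we write $M \models A \I B$ if, for every
  $\langle \f,\g\rangle \in S$,
  \begin{equation}
    \f(A) \subseteq M \quad\text{implies}\quad \f(B) \subseteq M. \label{eq:tf}
  \end{equation}
  A \emph{model} of $\Sigma$ is an $M$ satisfying all members of $\Sigma$, and
  $\Mod(\Sigma)$ is the set of models. We write $\Sigma \models A \I B$ if every
  model of $\Sigma$ satisfies $A \I B$.
\end{definition}

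By~\eqref{eq:gal}, condition~\eqref{eq:tf} can also be written as
\begin{equation}
  A \subseteq \g(M) \quad\text{implies}\quad B \subseteq \g(M). \label{eq:tg}
\end{equation}

\begin{definition}
  The \emph{axioms} are the FAIs $A \cup B \I A$, that is, those whose consequent
  is contained in their antecedent. The \emph{rules} are
  \[
    \frac{A \I B, \quad B \cup C \I D}{A \cup C \I D}\ (\mathrm{Cut}),
    \qquad\qquad
    \frac{A \I B}{\f(A) \I \f(B)}\ (\mathrm{Map}),
  \]
  where $A,B,C,D \in L^Y$ and $\langle \f,\g\rangle \in S$. We write
  $\Sigma \vdash A \I B$ if $A \I B$ has a \emph{proof} from $\Sigma$: a finite
  sequence ending in $A \I B$ in which each term is an axiom, a member of
  $\Sigma$, or the result of applying a rule to earlier terms.
\end{definition}

\section{Complete Axiomatization}\label{sec:compl}

Soundness is a routine verification and holds for all $\bL$ and $Y$.

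\begin{theorem}\label{th:sound}
  If\/ $\Sigma \vdash A \I B$, then $\Sigma \models A \I B$.
\end{theorem}
\begin{proof}
  It suffices to show that the FAIs true in a given $M$ include the axioms and
  are closed under the rules. Axioms obviously satisfy~\eqref{eq:tg}. If the
  premises of (Cut) are true in $M$ and $A \cup C \subseteq \g(M)$, then the
  first premise gives $B \cup C \subseteq \g(M)$ and the second gives
  $D \subseteq \g(M)$. As for (Map), condition~\eqref{eq:tf} for
  $\f(A) \I \f(B)$ at $\f'$ is condition~\eqref{eq:tf} for $A \I B$ at $\f'\f$,
  and $S$ is closed under composition.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{th:compl}
  Let $\bL$ and $Y$ be finite. If\/ $\Sigma \models A \I B$, then
  $\Sigma \vdash A \I B$.
\end{theorem}
\begin{proof}
  Suppose $\Sigma \nvdash A \I B$. Since $L^Y$ is finite, there is a maximal
  $M \supseteq A$ such that $\Sigma \nvdash M \I B$. As $M \I B$ is not an axiom,
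  $B \nsubseteq M$. Hence $M \not\models A \I B$ (take $\f = \one$).

  It remains to see that $M$ is a model of $\Sigma$. Otherwise,
  $\f(E) \subseteq M$ and $\f(F) \nsubseteq M$ for some $E \I F \in \Sigma$ and
  $\langle \f,\g\rangle \in S$. Then both premises of the cut
  \begin{equation}
    \frac{\f(E) \I \f(F), \qquad \f(F) \cup M \I B}{\f(E) \cup M \I B}
    \label{eq:cut}
  \end{equation}
  are provable, the first by (Map) and the second by the maximality of $M$. But
  its conclusion is $M \I B$, a contradiction.
\end{proof}

\begin{remark}
  (a) The proof of \cite[Theorem 18]{Vy14} uses the axiom $A \I A$ to get
  $A \subseteq A^+$ and iterates additivity to get $\Sigma \vdash A \I A^+$. It
  then uses projectivity, (Map), and (Cut) to show that $A^+$ is a model, and
  projectivity again to show $B \nsubseteq A^+$. Additivity (from $A \I B$ and
  $A \I C$ infer $A \I B \cup C$) is derived from one axiom by two cuts.
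  Projectivity (from $A \I B \cup C$ infer $A \I B$) is derived from one axiom by
  one cut. With these derivations written out at each place of use, and the
  iterated step counted once, the two arguments compare as follows.
  \begin{center}
    \begin{tabular}{|l|c|c|}
      \hline
      & \cite[Theorem 18]{Vy14} & Theorem~\ref{th:compl} \\
      \hline
      derived rules & 2 & 0 \\
      appeals to the axiom scheme & 4 & 1 \\
      appeals to (Cut) & 5 & 1 \\
      appeals to (Map) & 1 & 1 \\
      use of finiteness & induction over a union & a maximal element \\
      \hline
    \end{tabular}
  \end{center}

  (b) None of our three appeals can be dropped, because no part of the system is
  redundant. Let $L = \{0,1\}$ and write $p$ for $\{p\}$. Without axioms, nothing
  is provable from $\emptyset$. Without (Cut), and for the trivial
  parameterization $S = \{\langle\one,\one\rangle\}$, one cannot prove $p \I r$
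  from $p \I q$ and $q \I r$. Finally, if $S$ contains the connection swapping
  $p$ and $q$, then $p \I q$ entails $q \I p$. This cannot be proved without
  (Map), since the axioms and (Cut) are sound for the trivial parameterization,
  under which $\{q\}$ is a countermodel.
\end{remark}

The argument also yields a normal form analogous to Gentzen's~\cite{Gen}. In the
finite case, it recovers the fact that (Map) need only be applied to members of
$\Sigma$ \cite[Corollary 20]{Vy14}, without permuting any inferences.

\begin{corollary}\label{co:normal}
  Let $\bL$ and $Y$ be finite and let $\Sigma \models A \I B$. Then, for some
  $n \leq |Y|(|L|-1)$, there is a proof of $A \I B$ from $\Sigma$ with one axiom,
  $n$ applications of\/ {\rm(Map)} to members of $\Sigma$, and $n$ cuts whose
  conclusions all have the consequent $B$.
\end{corollary}
\begin{proof}
  Call $M \I B$ \emph{linearly provable} if there is a chain
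  $M = M_0 \subset \cdots \subset M_n$ with $B \subseteq M_n$ such that, for
  $1 \leq i \leq n$, we have $\f_i(E_i) \subseteq M_{i-1}$ and
  $M_i = \f_i(F_i) \cup M_{i-1}$ for some $E_i \I F_i \in \Sigma$ and
  $\langle \f_i,\g_i\rangle \in S$. Axioms are linearly provable with $n = 0$,
  and the step~\eqref{eq:cut} merely prepends $M$ to a chain. So the proof of
  Theorem~\ref{th:compl} remains valid with linear provability in place of
  $\vdash$, and it gives a chain for $A \I B$. Starting from the axiom
  $M_n \I B$, derive $M_{n-1} \I B,\ldots,M_0 \I B$ by~\eqref{eq:cut}. Along the
  chain, the degree of each attribute increases at most $|L|-1$ times, which
  bounds $n$.
\end{proof}

Finiteness was used in Theorem~\ref{th:compl} only to find a maximal element.
This gives the exact scope of the theorem.

\begin{theorem}\label{th:acc}
  For any $\bL$ and $Y$, the following are equivalent:
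  \begin{enumerate}
  \item[\rm(i)] $L^Y$ has no infinite strictly ascending chain;
  \item[\rm(ii)] for every parameterization and all $\Sigma$, $A$, $B$, if\/
    $\Sigma \models A \I B$, then $\Sigma \vdash A \I B$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Under (i), every non-empty subset of $L^Y$ has a maximal element, so the proof
  of Theorem~\ref{th:compl} applies unchanged. Conversely, let
  $A_0 \subset A_1 \subset \cdots$ have the union $U$. Take the trivial
  parameterization and $\Sigma = \{A_i \I A_{i+1};\, i \geq 0\}$. Then
  $\Sigma \models A_0 \I U$. A proof of $A_0 \I U$ would use only assumptions
  with $i < n$, for some $n$. But $A_n$ satisfies these assumptions and not
  $A_0 \I U$, contrary to Theorem~\ref{th:sound}.
\end{proof}

\section{Approximate Inference}\label{sec:grad}

We next derive the graded form of the theorem, using the notions
of~\cite{Vy14}.

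\begin{definition}
  The degrees of \emph{truth}, \emph{entailment}, and \emph{provability} of
  $A \I B$ are, respectively,
  \begin{align*}
    \|A \I B\|_M &= \textstyle\bigvee\{c \in L;\, M \models A \I c \otimes B\},\\
    \|A \I B\|_\Sigma &= \textstyle\bigwedge\{\|A \I B\|_M;\,
      M \in \Mod(\Sigma)\},\\
    |A \I B|_\Sigma &= \textstyle\bigvee\{c \in L;\,
      \Sigma \vdash A \I c \otimes B\}.
  \end{align*}
\end{definition}

Put $[A]_\Sigma = \bigcap\{M \in \Mod(\Sigma);\, A \subseteq M\}$.
Condition~\eqref{eq:tf} is preserved by intersections of the sets $M$, so
$[A]_\Sigma$ is the least model of $\Sigma$ containing $A$. The next assertion
gives \cite[Theorem 22]{Vy14}. Comparing degrees through their lower bounds $c$
is a device used for hedges in \cite[Lemma 3.5 and Theorem 3.7]{BV}.

\begin{theorem}\label{th:grad}
  For any $\bL$ and $Y$ and any $c \in L$, the following are equivalent:
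  \[
    {\rm(i)}\ \ c \leq \|A \I B\|_\Sigma, \qquad
    {\rm(ii)}\ \ \Sigma \models A \I c \otimes B, \qquad
    {\rm(iii)}\ \ c \leq \SD(B,[A]_\Sigma).
  \]
\end{theorem}
\begin{proof}
  By~\eqref{eq:tg} and~\eqref{eq:sd}, for all $c$ and $M$,
  \[
    M \models A \I c \otimes B \quad\text{iff}\quad
    c \leq \textstyle\bigwedge\{\SD(B,\g(M));\,
    \langle \f,\g\rangle \in S,\ A \subseteq \g(M)\}.
  \]
  The infimum on the right is therefore $\|A \I B\|_M$. Hence (i) and (ii) both
  say that $c \otimes B \subseteq \g(M)$ whenever $M \in \Mod(\Sigma)$,
  $\langle \f,\g\rangle \in S$, and $A \subseteq \g(M)$.

  The sets $\g(M)$ with $M \in \Mod(\Sigma)$ and $\langle \f,\g\rangle \in S$ are
  exactly the models of $\Sigma$. Indeed, $\g = \one$ gives every model, and
  by~\eqref{eq:gal}, condition~\eqref{eq:tf} for $\g(M)$ at $\f'$ is
  condition~\eqref{eq:tf} for $M$ at $\f\f'$. Thus (i) and (ii) say that
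  $c \otimes B \subseteq [A]_\Sigma$, which is (iii) by~\eqref{eq:sd}.
\end{proof}

\begin{corollary}
  For any $\bL$ and $Y$,
  \[
    \|A \I B\|_\Sigma =
    \textstyle\bigvee\{c \in L;\, \Sigma \models A \I c \otimes B\} =
    \SD(B,[A]_\Sigma).
  \]
  If\/ $\bL$ and $Y$ are finite, or more generally if $L^Y$ has no infinite
  strictly ascending chain, then this degree equals $|A \I B|_\Sigma$.
\end{corollary}
\begin{proof}
  Take suprema over $c$ in Theorem~\ref{th:grad}. For the second claim, replace
  $\models$ by $\vdash$ using Theorems~\ref{th:sound}, \ref{th:compl},
  and~\ref{th:acc}.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}
  Our countermodel generally differs from the closure of $A$. Let $L = \{0,1\}$,
  $Y = \{p,q,r\}$, and $\Sigma = \emptyset$, with the trivial parameterization.
  For the unprovable FAI $\{p\} \I \{q\}$, the closure of the antecedent is
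  $\{p\}$, whereas the proof of Theorem~\ref{th:compl} selects $M = \{p,r\}$.
\end{example}

\begin{example}
  We revisit the derivation which ends \cite[Section 6]{Vy14}. There,
  $L = \{0,0.25,0.5,0.75,1\}$ and $Y = \{k,l,a,e\}$. We write ${}^{c}/y$ for the
  attribute $y$ with degree $c$, omitting $c$ when it is $1$. The
  parameterization is generated by two connections. The lower adjoint
  $\boldsymbol{r}$ of the first swaps $k$ with $a$ and $l$ with $e$. The lower
  adjoint $\boldsymbol{d}$ of the second replaces $A(y)$ by $0$ if
  $A(y) \leq C(y)$, where $C = \{k,{}^{0.5}/a,{}^{0.5}/e\}$, and keeps it
  otherwise. The assumptions include
  \[
    \varphi\colon\ \{l,{}^{0.75}/a\} \I \{{}^{0.5}/k,e\},
    \qquad
    \psi\colon\ \{{}^{0.75}/k,{}^{0.5}/e\} \I \{k\},
  \]
  and the goal is $\{{}^{0.75}/a,e\} \I B$ for $B = \{{}^{0.5}/k,l,a\}$. A proof
  of the form given by Corollary~\ref{co:normal} is:
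  \begin{center}
    \begin{tabular}{rll}
      1. & $\{{}^{0.5}/k,l,a,e\} \I B$ & axiom, \\
      2. & $\{{}^{0.5}/k,l,{}^{0.75}/a,e\} \I B$ &
        cut of $\{{}^{0.5}/l,{}^{0.75}/a\} \I \{a\}$
        ($\boldsymbol{r}$ applied to $\psi$) with 1, \\
      3. & $\{l,{}^{0.75}/a,e\} \I B$ &
        cut of $\varphi$ ($\one$ applied to $\varphi$) with 2, \\
      4. & $\{{}^{0.75}/a,e\} \I B$ &
        cut of $\{e\} \I \{l\}$
        ($\boldsymbol{d}\boldsymbol{r}$ applied to $\varphi$) with 3.
    \end{tabular}
  \end{center}
  It has one axiom and three cuts. The derivation in~\cite{Vy14} has four axioms
  and six cuts.
\end{example}

\section{Conclusion}

For finitely many degrees and attributes, completeness of the logic of
parameterized FAIs follows from one choice of a maximal element and one cut. The
same argument normalizes proofs, and it extends to every lattice $L^Y$ without
infinite strictly ascending chains. For all other lattices $L^Y$, the system is
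incomplete already for the trivial parameterization. The systems with infinitary
rules, which are mentioned in~\cite{Vy14} for infinite $\bL$ or $Y$, are not
treated here.

\end{document}
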